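# On the Optimum Convergence Factor of Stationary Extrapolation with Memory for Singular Linear Systems with Spectrum in a Polygon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stationary extrapolation methods that store $k$ vectors and apply a basic iteration once per step. The linear system is singular and solvable, and the basic iteration matrix $T$ satisfies $\operatorname{index}(I-T)=1$. The eigenvalues of $T$ other than $1$ lie in a closed simple polygon $K$ with $m$ vertices, where $1\notin K$. We prove that the best convergence factor such a method can guarantee exceeds the classical limit $\kappa(K)$ by a quantity of exact order $\sqrt k\,e^{-2\pi\sqrt{k/m}}$ as $k\to\infty$. The constants depend on $K$, which need not be convex. For a nondegenerate rectangle of the kind considered by Wang and Song, their optimum factor is the case $k=1$, and it is strictly improved for all large $k$ with real parameters.

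*Mathematics subject classification:* 65F10, 41A20, 30C30.

*Key words:* Singular systems, Extrapolated iterative method, Semiconvergence, Optimum value, Rational approximation.

## 1. Introduction

Let
$$Ax=b \tag{1.1}$$
be a solvable system with a singular matrix $A\in\mathbb C^{n\times n}$. A splitting $A=M-N$ with $M$ invertible gives the matrix $T=M^{-1}N$ and the residual $r(x)=Tx+M^{-1}b-x$. The extrapolation method is
$$x^{\nu+1}=x^\nu+\omega\, r(x^\nu),\qquad \nu=0,1,2,\dots, \tag{1.2}$$
with iteration matrix $T_\omega=(1-\omega)I+\omega T$. For a square matrix $B$ put $\vartheta(B)=\max\{|\lambda|:\lambda\in\sigma(B)\setminus\{1\}\}$. When $1\in\sigma(B)$, the powers of $B$ converge exactly if $\vartheta(B)<1$ and $\operatorname{index}(I-B)=1$, and $\vartheta(B)$ is then the convergence factor.

Suppose that $\operatorname{index}(I-T)=1$ and that $\sigma(T)\setminus\{1\}$ lies in the rectangle
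$$\mathcal R=\{\mu:\ x_1\le\operatorname{Re}\mu\le x_2,\ |\operatorname{Im}\mu|\le y_0\},\qquad x_2<1 .$$
Extending work of Yeyios [15], Wang and Song [13, Theorem 2.2] proved that
$$\min_\omega\vartheta(T_\omega)\le\vartheta_{\rm WS}:=\begin{cases}\dfrac{y_0}{[(1-x_2)^2+y_0^2]^{1/2}},&(x_2-x_1)(1-x_2)\le 2y_0^2,\\[3mm] \dfrac{[(x_2-x_1)^2+4y_0^2]^{1/2}}{2-x_1-x_2},&\text{otherwise},\end{cases} \tag{1.3}$$
with equality if $x_1+iy_0$ and $x_2+iy_0$ are eigenvalues. A geometric treatment is due to Hadjidimos [6].

Since (1.3) is sharp, a better factor from the same data requires a wider class of methods. We keep the parameters constant and evaluate one residual per step, but carry $k$ vectors from step to step. A *stationary method with memory $k$* is
$$X^{\nu+1}=(F\otimes I)X^\nu+g\otimes r(x^\nu),\qquad x^\nu=(h^{\mathsf T}\otimes I)X^\nu, \tag{1.4}$$
where $F\in\mathbb C^{k\times k}$ and $g,h\in\mathbb C^k$. Its iteration matrix is $\mathcal T=F\otimes I+gh^{\mathsf T}\otimes(T-I)$. The main example is
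$$X_i^{\nu+1}=X_{i+1}^\nu+a_ix^\nu+\omega_i\,r(x^\nu)\quad(1\le i\le k),\qquad x^\nu=X_1^\nu,\quad X^\nu_{k+1}=0. \tag{1.5}$$
For $k=1$ and $a_1=1$ this is (1.2).

Methods of this kind are classical. Manteuffel [8] optimized two-step methods. Niethammer and Varga [11] analysed $k$-step methods, in which $\omega_2=\dots=\omega_k=0$, by conformal mapping. Parsons [12] and Gutknecht [5] introduced the $(k,\ell)$-step methods, which include (1.5). For an inclusion set $K$, no semi-iterative method guarantees a factor below a number $\kappa(K)$ defined by the exterior conformal map. This number is attained with step-dependent parameters or recurrences of unbounded length; see [3], and [2] for singular systems. We know of no published result giving the exact order at which the methods (1.4) can approach $\kappa(K)$ when $K$ has corners.

In this paper we determine that order for every closed simple polygon $K$ with $1\notin K$. If $K$ has $m$ vertices and $\vartheta_k(K)$ is the best factor guaranteed with memory $k$, then for large $k$
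$$c\sqrt k\,e^{-2\pi\sqrt{k/m}}\le\vartheta_k(K)-\kappa(K)\le C\sqrt k\,e^{-2\pi\sqrt{k/m}} . \tag{1.6}$$
The positive constants depend on $K$ and are not evaluated here. The exponent is independent of the angles. The point $1$ may lie in the convex hull of the other eigenvalues, in which case (1.2) is semiconvergent for no $\omega$.

Root-exponential rates go back to Newman [9], and Gopal and Trefethen [4] used them to represent conformal maps of polygons. With tapered poles, the uniform error for $z^\alpha$ on a half-disc is $O(e^{-\pi\sqrt{2\alpha d}})$ in degree $d$ [7, 14]. For a rectangle, $\alpha=3/2$ and $d=k/4$ give the exponent $\frac{\sqrt3}{2}\pi\sqrt k$, whereas (1.6) has $\pi\sqrt k$. We borrow the idea of tapered poles from these papers. The gain comes from allowing larger errors near the corners while forcing them to point out of $K$. The lower bound adapts the method of testing against Blaschke products and applying Jensen's inequality, known from quadrature in Hardy spaces (Newman [10], Andersson [1]), where rates of the same shape occur.

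Section 2 proves (1.6) and compares it with (1.3). Section 3 applies the result to the Jacobi method and gives an example.

## 2. Determination of Upper and Lower Bounds for the Optimum Values

With (1.4) we associate the polynomials
$$q(\lambda)=\det(\lambda I-F),\qquad p(\lambda)=h^{\mathsf T}\operatorname{adj}(\lambda I-F)\,g .$$
We call the method *consistent* if $q(1)=0\ne p(1)$. This says that, for every nonsingular system, (1.4) has a unique fixed point and that this point yields the solution. We call it *semiconvergent* if, for every $X^0$, the sequence $X^\nu$ converges and $x^\nu$ tends to a solution of (1.1).

For (1.5) we have $q=\lambda^k-\sum a_i\lambda^{k-i}$ and $p=\sum\omega_i\lambda^{k-i}$. Thus (1.5) realizes every pair with $q$ monic of degree $k$ and $\deg p<k$. For a compact set $S\not\ni1$, let $\Theta(p,q;S)$ be the largest modulus of a zero of any of the polynomials
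$$\frac{q(\lambda)}{\lambda-1},\qquad q(\lambda)-(\mu-1)p(\lambda)\quad(\mu\in S).$$
Empty maxima are $0$.

**Lemma 2.1.** *Let $\operatorname{index}(I-T)=1$ and $S=\sigma(T)\setminus\{1\}$. A consistent method (1.4) is semiconvergent if and only if $\Theta(p,q;S)<1$. In that case $\vartheta(\mathcal T)=\Theta(p,q;S)$.*

*Proof.* The vector $e=\operatorname{adj}(I-F)g/p(1)$ satisfies $Fe=e$ and $h^{\mathsf T}e=1$. It spans $\ker(I-F)$, because the adjugate is nonzero. If $x^*$ solves (1.1), then $e\otimes x^*$ is a fixed point of (1.4).

The matrix $T$ is similar to $I\oplus T_1$ with $\sigma(T_1)=S$. Accordingly, $\mathcal T$ is similar to $(F\otimes I)\oplus\mathcal T_1$. Triangularizing $T_1$ shows that the eigenvalues of $\mathcal T_1$ are the zeros of
$$\det(\lambda I-F-(\mu-1)gh^{\mathsf T})=q(\lambda)-(\mu-1)p(\lambda),\qquad\mu\in S,$$
and none of them is $1$. Hence the powers of $\mathcal T$ converge exactly when $1$ is a simple zero of $q$ and all the other zeros listed lie in the open unit disc. This is the condition $\Theta<1$. The fixed points are $e\otimes(x^*+y)$ with $y\in\ker A$, so every limit yields a solution. $\square$

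We now fix the notation. Let $K$ be the closed region bounded by a simple polygon with vertices $v_1,\dots,v_m$, and let $1\notin K$. The angle of the complement of $K$ at $v_j$ is $\alpha_j\pi$, where $0<\alpha_j<2$ and $\alpha_j\neq1$. Put
$$\vartheta_k(K)=\inf\Theta(p,q;K),\qquad \varepsilon_k=\sqrt k\,e^{-2\pi\sqrt{k/m}},$$
where the infimum is over all consistent methods with memory $k$. Multiplying $p$ and $q$ by $\lambda$ shows that $\vartheta_{k+1}\le\vartheta_k$.

Let $\mathbb D$ be the open unit disc. Let $\Psi:\mathbb D\to\widehat{\mathbb C}\setminus K$ be the conformal map with
$$\Psi(0)=\infty,\qquad\Psi(\kappa)=1,\qquad 0<\kappa=\kappa(K)<1 .$$
It extends to a homeomorphism of the closures, and we set $w_j=\Psi^{-1}(v_j)$. By Schwarz reflection, there is a conformal map $\zeta_j$ of a neighbourhood $U_j$ of $w_j$ onto $\{|\zeta|<2\}$ that takes $U_j\cap\mathbb D$ onto the right half of this disc and satisfies
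$$\Psi=v_j+\gamma_j\zeta_j^{\alpha_j}\quad\text{in }U_j\cap\overline{\mathbb D}. \tag{2.1}$$
We take the numbers $|\gamma_j|$ equal and so small that the sets $\overline{U_j}$ are disjoint and avoid $0$ and $\kappa$.

Powers and logarithms are principal unless stated otherwise. We write $x_-=\max(-x,0)$, and $dA$ is area measure. The letters $c,C$ denote positive constants that may change from line to line and depend only on $K$ (only on $\alpha$ in Lemma 2.4).

The next lemma is the correspondence between methods and rational functions used in [5, 11], adapted to singular systems.

**Lemma 2.2.** (i) *If a consistent method with memory $k$ has $\rho=\Theta(p,q;K)<1$, then $\rho>0$ and there is a rational function $f$ of degree at most $k$ with $f(0)=\infty$, $f(\rho)=1$ and $f(\mathbb D)\cap K=\emptyset$.*

(ii) *Let $f$ be rational of degree at most $k$, with a simple pole at $0$ and no other pole in $\overline{\mathbb D}$. Suppose that $f(\mathbb D)\cap K=\emptyset$ and that $f-1$ has exactly one zero $w_*$ in $\mathbb D$, counting multiplicity. Then some consistent method (1.5) has $\Theta(p,q;K)\le|w_*|$. Its parameters are real if $f$ has real coefficients.*

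*Proof.* (i) If $\rho=0$, then $q-(\mu-1)p=\lambda^k$ for all $\mu\in K$, which forces $p=0$. So $\rho>0$. Take $f(w)=1+q(\rho/w)/p(\rho/w)$. If $f(w)=\mu\in K$ with $w\in\mathbb D$, then $\rho/w$ is a zero of $q-(\mu-1)p$ of modulus greater than $\rho$, which is impossible.

(ii) Write $f=P(w)/(wQ(w))$ in lowest terms. With $w=w_*/\lambda$, put
$$q(\lambda)=\lambda^k\,\frac{P(w)-wQ(w)}{P(0)},\qquad p(\lambda)=\lambda^k\,\frac{wQ(w)}{P(0)} .$$
Then $q$ is monic of degree $k$, $\deg p<k$, and $q(1)=0\ne p(1)$. For every $\mu$, the zeros of $q-(\mu-1)p$ in $|\lambda|>|w_*|$ correspond, with multiplicity, to the zeros of $f-\mu$ in $\mathbb D$. There are none for $\mu\in K$. For $\mu=1$ there is only the simple zero $\lambda=1$. If $f$ is real, then $w_*$ is real by uniqueness. $\square$

The lower bound will use the following estimate, in which $x(t)=(1-t)/(1+t)$.

**Lemma 2.3.** *There is $\eta\in(0,1/3]$, depending only on $K$, such that for all $L>0$ and every Blaschke product $B$ of degree at most $k$,*
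$$\sum_{j=1}^m\int_{\eta e^{-L}}^{\eta}\log|B(x(t)w_j)|^2\,\frac{dt}t\ge-\pi^2k .$$

*Proof.* Let
$$\mathcal G(z,a)=\log\Big|\frac{1-\bar az}{z-a}\Big|=\frac12\log\Big(1+\frac{(1-|z|^2)(1-|a|^2)}{|z-a|^2}\Big).$$
It suffices to show that
$$U(a)=\sum_j\int_{\eta e^{-L}}^\eta\mathcal G(x(t)w_j,a)\,\frac{dt}t\le\frac{\pi^2}2\qquad(a\in\mathbb D).$$
The function $U$ is continuous on $\overline{\mathbb D}$, vanishes on the circle, and is harmonic off the $m$ segments of integration. By the maximum principle we may assume that $a=x(t_0)w_j$ with $0<t_0\le\eta$. The $j$th term is then at most
$$\int_0^\infty\log\Big|\frac{t+t_0}{t-t_0}\Big|\frac{dt}t-\int_1^\infty\log\frac{t+t_0}{t-t_0}\,\frac{dt}t\le\frac{\pi^2}2-2t_0 .$$
For $i\ne j$ we have $\mathcal G(x(t)w_i,a)\le Ctt_0$, with $C$ independent of $\eta\le1/3$. The other terms therefore total at most $C\eta t_0$. Choose $\eta$ with $C\eta\le2$. $\square$

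The upper bound will use a meromorphic model of one corner. Let $\Sigma_\alpha=\{\xi^\alpha:\operatorname{Re}\xi>0\}$.

**Lemma 2.4.** *Let $0<\alpha<2$. There are $\tau\in(0,1/4)$ and a function $R$, meromorphic in $\mathbb C$ with $R(\bar z)=\overline{R(z)}$, such that the following hold.*

(i) *The nonzero poles of $R$ are simple and lie among the points $-\tau e^{\pi\sqrt\ell}$, $\ell=1,2,\dots$.*

(ii) *If $\operatorname{Re}z=1$, then $R(z)\in\Sigma_\alpha$ and $|R(z)-(z-1)^\alpha|\le C$.*

(iii) *If $|z|\ge2$ and $|\arg z|\le3\pi/4$, then*
$$|R(z)-(z-1)^\alpha|\le C|z|^{\alpha-2+2(\operatorname{Re}z)_-/|z|}\log|z| .$$

(iv) *$\iint_{1\le|z|\le X}|R|\,dA\le CX^6$ for $X\ge1$.*

*Proof.* **Step 1: a target function inside the sector.** On $\Pi=\{\operatorname{Re}z\ge1\}$ let
$$H(z)=z-1+\frac{1+\log z}{z}.$$
With $a=\arg z$ we have $\operatorname{Re}H\ge(\cos a+a\sin a)/|z|\ge1/|z|$. Also $H(z)/z\to1$ at infinity. Hence, with absolute constants,
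$$c|z|\le|H(z)|\le C|z|,\qquad|\arg H(z)|\le\frac\pi2-\frac c{|z|^2}\qquad(z\in\Pi). \tag{2.2}$$
On the Riemann surface of the logarithm define
$$Y(z)=z^\alpha-\alpha z^{\alpha-1}+\alpha z^{\alpha-2}\Big(\frac{\alpha+1}2+\log z\Big).$$
The binomial expansion gives
$$H^\alpha-Y=o(|z|^{\alpha-2})\quad(z\to\infty\text{ in }\Pi), \tag{2.3}$$
$$|Y-(z-1)^\alpha|\le C|z|^{\alpha-2}\log|z|\quad(|z|\ge2,\ |\arg z|<\pi). \tag{2.4}$$

**Step 2: replacing the branch cut by poles.** Let $\tau\in(0,1/4)$; it will be fixed in Step 3. Write $t=-z=|z|e^{i\theta}$ with $|\theta|<\pi$. For $|t|>\tau$ put
$$J(t)=Y(te^{i\pi})-Y(te^{-i\pi}),\qquad\mathcal N(t)=\pi^{-2}\log^2(t/\tau),\qquad E(t)=e^{2\pi i\mathcal N(t)} .$$
Then $|J(t)|\le3|t|^\alpha$ for large $|t|$, and $|E(t)|=(\tau/|t|)^{4\theta/\pi}$. Let $\mathcal Q=E/(1-E)$ for $\theta>0$ and $\mathcal Q=1/(1-E)$ for $\theta<0$. Thus
$$|\mathcal Q(t)|\le2(\tau/|t|)^{4|\theta|/\pi}\qquad(|t|\ge1,\ |\theta|\ge\pi/4). \tag{2.5}$$

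Choose smooth cutoffs $\psi_1,\psi_2$ with values in $[0,1]$. Let $\psi_1(|z|)$ be $0$ for $|z|\le2\tau$ and $1$ for $|z|\ge3\tau$. Let $\psi_2(\theta)$ be $1$ for $|\theta|\le3\pi/4$ and $0$ for $|\theta|\ge7\pi/8$. Set
$$Y_1(z)=\psi_1(|z|)\big[Y(z)-\psi_2(\theta)J(t)\mathcal Q(t)\big].$$
On both sides of the negative $z$-axis, the bracket equals the same meromorphic function $Y(te^{-i\pi})-JE/(1-E)$. The zeros of $1-E$ in $|t|>\tau$ are the points $\tau e^{\pi\sqrt\ell}$, $\ell\ge1$. They are simple and exceed $3\tau$. So $Y_1$ is smooth in $\mathbb C$ apart from the points listed in (i), near which it is meromorphic with at most simple poles.

Let $\beta=\bar\partial Y_1$ off these points, and let $\beta=0$ at them. The function $\beta$ is smooth and vanishes near $0$. For $|z|\ge1$ it vanishes unless $|\theta|\ge3\pi/4$, so (2.5) gives $\beta=O(|z|^{\alpha-4})$. Consequently $|\xi\beta(\xi)|\le C_\tau|\xi|^{\alpha/2-2}$ for all $\xi\ne0$. Since $1<2-\alpha/2<2$, the integral
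$$\mathcal C(z)=\frac1{\pi z}\iint\frac{\xi\beta(\xi)}{z-\xi}\,dA(\xi)$$
converges, and scaling gives $|\mathcal C(z)|\le C_\tau|z|^{\alpha/2-2}$.

We have $\bar\partial\mathcal C=\beta$ for $z\ne0$, and $z\,\mathcal C(z)$ is holomorphic near $0$. Hence $R_0=Y_1-\mathcal C$ is meromorphic in $\mathbb C$ and satisfies (i). On $\Pi$ we have $|\theta|>\pi/2$. By (2.3) and (2.5), the difference $\Delta=H^\alpha-R_0$ therefore satisfies
$$\limsup_{z\to\infty,\ z\in\Pi}|z|^{2-\alpha}|\Delta(z)|\le6\tau^2 .$$

**Step 3: correction for bounded $z$.** For $\Lambda>0$ the function $1-\Lambda^2/(\Lambda+z)^2$ is bounded by $2$ on $\Pi$. It tends to $0$ locally uniformly as $\Lambda\to\infty$. Fix $\Lambda$ so large that
$$\Big|\Delta(z)-\frac{\Lambda^2\Delta(z)}{(\Lambda+z)^2}\Big|\le14\tau^2|z|^{\alpha-2}\qquad(z\in\Pi).$$
The function $z^2\Lambda^2\Delta(z)/(\Lambda+z)^2$ is holomorphic on $\Pi$ and tends to $0$ at infinity. The map $z\mapsto1/z$ takes $\Pi\cup\{\infty\}$ onto a closed disc. So this function is within $\tau^2$, uniformly on $\Pi$, of some polynomial $P_0(1/z)$. Then $R=R_0+z^{-2}P_0(1/z)$ satisfies (i) and
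$$|R-H^\alpha|\le15\tau^2|z|^{\alpha-2}\qquad(z\in\Pi). \tag{2.6}$$

By (2.2), $|R/H^\alpha-1|\le C\tau^2|z|^{-2}$ with $C$ independent of $\tau$. Fix $\tau$ small in terms of $\alpha$. The angular margin in (2.2) then gives $R(\Pi)\subset\Sigma_\alpha$. Together with (2.3), (2.4) and (2.6), this proves (ii).

**Step 4: the remaining estimates.** Jordan's inequality gives $4|\theta|/\pi\ge2-2(\operatorname{Re}z)_-/|z|$. Hence (iii) follows from (2.4), (2.5) and the bound for $\mathcal C$.

For (iv), the functions $Y$, $J$, $\mathcal C$ and $z^{-2}P_0(1/z)$ are $O(X^2)$ on $1\le|z|\le X$. Moreover,
$$|\mathcal Q|\le C\big(1+1/\operatorname{dist}(\mathcal N,\mathbb Z)\big).$$
On $\{1\le|t|\le X,\ |\theta|<\pi\}$ the map $\mathcal N$ is univalent, with $|\mathcal N|\le CX$ and $|\mathcal N'|\ge c/X$. Changing variables to $\mathcal N$ gives $\iint|\mathcal Q|\,dA\le CX^4$, and (iv) follows.

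Finally, replace $R$ by $\frac12\big(R(z)+\overline{R(\bar z)}\big)$. This preserves (i), (iii), (iv) and (2.6), and hence also (ii). $\square$

We can now prove the main result.

**Theorem 2.1.** *Let $K$ be a closed simple polygon with $m$ vertices and $1\notin K$. There are positive constants $c$, $C$ and $k_0$, depending only on $K$, such that the following hold.*

(i) *For each $k\ge k_0$ there is a consistent method (1.5), depending only on $K$ and $k$, with $\Theta(p,q;K)\le\kappa(K)+C\varepsilon_k<1$. It is semiconvergent for every solvable system (1.1) with $\operatorname{index}(I-T)=1$ and $\sigma(T)\setminus\{1\}\subset K$, and*
$$\vartheta(\mathcal T)\le\kappa(K)+C\sqrt k\,e^{-2\pi\sqrt{k/m}} .$$
*Its parameters can be taken real if $K$ is symmetric about the real axis.*

(ii) *For every $k\ge1$,*
$$\vartheta_k(K)\ge\kappa(K)+c\sqrt k\,e^{-2\pi\sqrt{k/m}} .$$

(iii) *For every $k\ge1$ there is a diagonal matrix $T$, with $1\in\sigma(T)\subset K\cup\{1\}$, for which every consistent semiconvergent method with memory $k$ has $\vartheta(\mathcal T)\ge\kappa(K)+\frac c2\varepsilon_k$.*

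*Proof of* (i). Let $L$ be large, and put $\sigma=e^{-L}$ and $\delta=Le^{-2L}$. We construct a function $f$ as in Lemma 2.2(ii), of degree at most $mL^2/\pi^2+CL$, with $w_*=\kappa+O(\delta)$.

**Step 1: the corners.** Let $R_j$ be the function of Lemma 2.4 for $\alpha=\alpha_j$, and put
$$\Phi_j(\zeta)=\sigma^{\alpha_j}R_j(1+\zeta/\sigma).$$
The poles of $\Phi_j$ are real and negative, and only $-\sigma$ can be a multiple pole. Their total multiplicity in $|\zeta|\le1$ is at most $L^2/\pi^2+CL$. The lemma also gives
$$\Phi_j(\zeta)\in\Sigma_{\alpha_j},\quad|\Phi_j(\zeta)-\zeta^{\alpha_j}|\le C\sigma^{\alpha_j}\qquad(\operatorname{Re}\zeta=0), \tag{2.7}$$
$$|\Phi_j(\zeta)-\zeta^{\alpha_j}|\le C\delta\,e^{CL(\operatorname{Re}\zeta)_-}\qquad(\tfrac12\le|\zeta|\le1,\ \operatorname{Re}\zeta\ge-\tfrac14), \tag{2.8}$$
$$\iint_{2\sigma\le|\zeta|\le1}|\Phi_j|\,dA\le e^{CL}. \tag{2.9}$$

On $\{|\zeta_j|\le1\}$ we have $(\operatorname{Re}\zeta_j(w))_-\le C\log\max(1,|w|)$. Fix $\eta_0>0$ so small that $\operatorname{Re}\zeta_j\ge-1/8$ on this set when $|w|\le1+2\eta_0$. We also require that $\Psi$ continue by reflection to
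$$\{|w|<1+2\eta_0\}\setminus\bigcup_j\{|\zeta_j|\le1/4\}.$$
Formula (2.1) holds for the continuation where $|\zeta_j|\le1$.

Let $\chi_j$ be a smooth function of $|\zeta_j|$ with values in $[0,1]$, equal to $1$ for $|\zeta_j|\le1/2$ and supported in $|\zeta_j|<1$. We use the same profile for every $j$. For $|w|<1+2\eta_0$ define
$$G=\Big(1-\sum_{j=1}^m\chi_j\Big)\Psi+\sum_{j=1}^m\chi_j\,\big(v_j+\gamma_j\Phi_j(\zeta_j)\big).$$
By (2.7), $G\to\Psi$ uniformly on the unit circle as $L\to\infty$. For large $L$ we also have
$$G(w)\notin\operatorname{int}K\qquad(|w|=1). \tag{2.10}$$
This needs checking only where $|\zeta_j|\le1$. There the number $(1-\chi_j)\zeta_j^{\alpha_j}+\chi_j\Phi_j(\zeta_j)$ lies in $\overline{\Sigma_{\alpha_j}}$. For $|\zeta_j|\le1/2$ this is (2.7). For $|\zeta_j|\ge1/2$ it follows from (2.7) because the sector is locally a half-plane near $\zeta_j^{\alpha_j}$. The modulus of this number is less than $2^{\alpha_j}$, so $G(w)\in\Psi(\overline{\mathbb D})$ by (2.1).

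**Step 2: passing to a rational function.** Let $\chi_0$ be a smooth radial cutoff, equal to $1$ for $|w|\le1+\eta_0$ and supported in $|w|<1+2\eta_0$. For large $L$, the function $\chi_0G$ is meromorphic near $0$ and near each point $\zeta_j^{-1}(-\sigma)$. Near any other singular point $a$, it is a smooth function divided by $w-a$.

Let $f_1$ be the sum of the principal parts at the points of the first kind and of the terms $c_a/(w-a)$, where $c_a=\lim_{w\to a}(w-a)\chi_0G(w)$. Then $\chi_0G-f_1$ is bounded and vanishes at infinity. Its distributional $\bar\partial$-derivative is the integrable, compactly supported function $\beta_1+\beta_2$, where
$$\beta_1=\chi_0\sum_{j=1}^m\gamma_j\big(\Phi_j(\zeta_j)-\zeta_j^{\alpha_j}\big)\bar\partial\chi_j,\qquad\beta_2=G\,\bar\partial\chi_0 .$$
The Cauchy–Pompeiu formula gives
$$G(w)-f_1(w)=\frac1\pi\iint\frac{\beta_1(\xi)+\beta_2(\xi)}{w-\xi}\,dA(\xi)\qquad(|w|\le1). \tag{2.11}$$

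By (2.8), $|\beta_1(\xi)|\le C\delta\max(1,|\xi|)^{CL}$. The function $\beta_2$ is supported in $|\xi|\ge1+\eta_0$, and its $L^1$ norm is at most $e^{CL}$ by (2.9). In the part of (2.11) with $|\xi|>1$, substitute
$$\frac1{w-\xi}=-\sum_{i=0}^{d-1}\frac{w^i}{\xi^{i+1}}+\frac{(w/\xi)^d}{w-\xi},\qquad d=\lceil C_0L\rceil .$$
Add the resulting polynomial to $f_1$ and call the sum $f_0$. If the constant $C_0$ is large enough, then for $|w|\le1$
$$|G(w)-f_0(w)|\le C\delta\iint_{|\xi|\le1+2\eta_0}\frac{dA(\xi)}{|w-\xi|}+Ce^{CL}(1+\eta_0)^{-d}\le C\delta . \tag{2.12}$$

**Step 3: moving the boundary values out of $K$.** The Schwarz–Christoffel formula reads
$$\Psi'(w)=-a_0w^{-2}\prod_j(1-w/w_j)^{\alpha_j-1},\qquad a_0\ne0 .$$
On the open arc corresponding to a side of $K$, the number $-w\Psi'(w)$ is a positive multiple of the outer unit normal $\mathbf n$ of that side. For $0<\varrho<1$ let
$$V_\varrho(w)=a_0w^{-1}\prod_j(1-\varrho w/w_j)^{\alpha_j-1}.$$
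On the same arc,
$$\arg(V_\varrho/\mathbf n)=\sum_j(\alpha_j-1)\big[\arg(1-\varrho w/w_j)-\arg(1-w/w_j)\big].$$
Each bracket has modulus at most $\pi/2$ and tends to $0$ uniformly away from $w_j$ as $\varrho\to1$. Since $\max_j|\alpha_j-1|<1$, we can fix $\varrho$ so that $\operatorname{Re}(\bar{\mathbf n}V_\varrho)\ge c$ on each closed arc.

Truncating the Taylor series of $wV_\varrho$ gives a fixed function $V$, with $wV$ a polynomial, that has the same property. By continuity, $\operatorname{Re}(\bar{\mathbf n}V(w))\ge c$ whenever $|w|=1$ and $\Psi(w)$ is within a fixed distance $c_1$ of the side with normal $\mathbf n$. Put
$$f=f_0+C_1\delta V .$$
By (2.12), a large constant $C_1$ gives $\operatorname{Re}\big(\bar{\mathbf n}(f(w)-G(w))\big)>0$ for all such $w$ and $\mathbf n$.

For large $L$ and $|w|=1$, the segment from $G(w)$ to $f(w)$ lies within distance $c_1$ of $\Psi(w)$. Its direction thus has a positive component along the outer normal of every side that it meets, including both sides at a vertex. It therefore cannot enter $\operatorname{int}K$. With (2.10), this gives $f(\partial\mathbb D)\cap\operatorname{int}K=\emptyset$.

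**Step 4: conclusion.** The only pole of $f$ in $\overline{\mathbb D}$ is a simple pole at $0$. Since $\operatorname{int}K$ is connected, the argument principle shows that $f-\mu$ has the same number of zeros in $\mathbb D$ for all $\mu\in\operatorname{int}K$. As $f\to\Psi$ uniformly on the circle, Rouché's theorem at one fixed interior point shows that this number is $0$ for large $L$. The set $f(\mathbb D)$ is open, so $f(\mathbb D)\cap K=\emptyset$.

In the same way, $f-1$ has exactly one zero $w_*$ in $\mathbb D$. Near $\kappa$ we have $G=\Psi$, and hence $f-\Psi=O(\delta)$. Since $\Psi'(\kappa)\ne0$, Rouché's theorem gives $|w_*-\kappa|\le C\delta$.

Counting the poles, including those at $0$ and $\infty$, gives $\deg f\le mL^2/\pi^2+C_2L$. For large $k$ take
$$L=\pi\sqrt{k/m}-\frac{\pi^2C_2}{2m}.$$
Then $\deg f\le k$ and $\delta\le C\varepsilon_k$, and Lemmas 2.2(ii) and 2.1 give the required method. If $K$ is symmetric about the real axis, then $\Psi(\bar w)=\overline{\Psi(w)}$ and every step of the construction commutes with conjugation. In that case $f$ is real.

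*Proof of* (ii). Consider a consistent method with memory $k$, and put $\rho=\Theta(p,q;K)$ and $\delta=\rho-\kappa$. Since $\varepsilon_k$ is bounded, we may assume that $\rho\le(1+\kappa)/2$.

Let $f$ be given by Lemma 2.2(i). Then $s=\Psi^{-1}\circ f$ is a holomorphic self-map of $\mathbb D$, continuous on $\overline{\mathbb D}$, with $s(0)=0$ and $s(\rho)=\kappa$. Put $u(w)=1-s(w)/w$. Schwarz's lemma gives $|1-u|\le1$ and $\delta\ge0$. Since $u(\rho)=\delta/\rho$, Harnack's inequality then yields
$$|u|^2\le2\operatorname{Re}u,\qquad\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}u(e^{i\theta})\,d\theta=\operatorname{Re}u(0)\le C\delta . \tag{2.13}$$
Let $f^*(w)=\overline{f(1/\bar w)}$. Let $B$ be the Blaschke product whose zeros are the poles of $f^*$ in $\mathbb D$, with multiplicity. Its degree is at most $k$.

**Step 1: an identity at a corner.** Fix $j$. In Steps 1–3 we rotate the disc so that $w_j=1$. This replaces $s(w)$ by $s(w_jw)/w_j$ and preserves (2.13). Let $\varphi(w)=(1-w)/(1+w)$ and
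$$D(w)=\arg\varphi(s(w))-\arg\varphi(w).$$
This is a bounded harmonic function. It is the imaginary part of
$$\log\varphi(s(w))-\log\varphi(w)=2u(0)w+O(w^2).$$
Now $|\arg\varphi(s)|\le\pi/2$, while $\arg\varphi(e^{i\theta})=-\frac\pi2\operatorname{sgn}\theta$ for $0<|\theta|<\pi$. Hence $D(e^{i\theta})\sin\theta\ge0$ almost everywhere. Reading off the first Fourier coefficient gives
$$\int_{-\pi}^\pi|D(e^{i\theta})\sin\theta|\,d\theta=2\pi\operatorname{Re}u(0)\le C\delta . \tag{2.14}$$
This is a disc version of the identity behind M. G. Krein's rank-one trace formula.

**Step 2: comparison with a step function.** The rational function
$$\Gamma=\frac{f^*-\bar v_j}{f-v_j}$$
has modulus $1$ on the circle. Since $f\ne v_j$ in $\mathbb D$, the product $\Gamma B$ is holomorphic on $\overline{\mathbb D}$. On the circle define
$$\Gamma_0(w)=\frac{\bar\gamma_j}{\gamma_j}\,e^{-2i\alpha_j\arg\varphi(w)} .$$
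This function is constant on each open semicircle, and its two values differ by $2|\sin\pi\alpha_j|>0$ in modulus. We claim that
$$|\Gamma-\Gamma_0|\le C\big(|D|+\operatorname{Re}u\big) \tag{2.15}$$
almost everywhere on the arc $\mathcal I=\{|w|=1,\ |w-1|\le c_2\}$, for a small constant $c_2$.

If $|u(w)|\ge c_2$, then $\operatorname{Re}u\ge c_2^2/2$, while the left side is at most $2$. Otherwise $|s(w)-1|\le2c_2$, and (2.1) gives
$$\Gamma(w)=\frac{\bar\gamma_j}{\gamma_j}\,e^{-2i\alpha_j\arg\zeta_j(s(w))}.$$
The quotient $\zeta_j/\varphi$ is holomorphic near $1$ and positive on the circle there. Therefore
$$|\arg\zeta_j(s)-\arg\varphi(s)|\le C(1-|s|)\le C\operatorname{Re}u ,$$
and (2.15) follows.

**Step 3: a test function.** For an integer $d\ge1$ put
$$W(w)=B(w)\overline{B(\bar w)}\,(1-w)\Big(\frac{1+w}2\Big)^d .$$
By Cauchy's theorem, $\oint\Gamma W\,dw=0$. Deforming each semicircle to the segment $[-1,1]$, on which $W\ge0$, we obtain
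$$2|\sin\pi\alpha_j|\int_{-1}^1W(x)\,dx=\Big|\oint\Gamma_0W\,dw\Big|\le\oint|\Gamma-\Gamma_0|\,|W|\,|dw| .$$
On $\mathcal I$ we have $|W(e^{i\theta})|\le2|\sin\theta|$. On the rest of the circle, $|W|\le2e^{-c_3d}$ with $c_3>0$ depending only on $K$. By (2.13)–(2.15), the right side is at most $C\delta+Ce^{-c_3d}$.

Substitute $x=x(t)$ on the left. For $t\le1/3$ we have $(1-x)|dx|\ge t\,dt$ and $((1+x)/2)^d\ge e^{-td}$. Undo the rotation and sum over $j$. With $\eta$ from Lemma 2.3 and any $L>0$, this gives
$$\sum_{j=1}^m\int_{\eta e^{-L}}^\eta t^2e^{-td}\,|B(x(t)w_j)|^2\,\frac{dt}t\le C\delta+Ce^{-c_3d}. \tag{2.16}$$

**Step 4: Jensen's inequality.** The measure $dt/t$ on these $m$ intervals has total mass $mL$. By Jensen's inequality and Lemma 2.3, the left side of (2.16) is at least
$$mL\exp\Big(2\log\eta-L-\frac{\eta d}L-\frac{\pi^2k}{mL}\Big).$$
Take $L=\pi\sqrt{k/m}$ and $d=\lceil2L/c_3\rceil$. Then $d/L$ is bounded, and
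$$cLe^{-2L}\le C\delta+Ce^{-2L}.$$
For large $k$ this gives $\delta\ge c\varepsilon_k$. Since $\vartheta_k$ is nonincreasing, the bound extends to all $k\ge1$ after $c$ is decreased.

*Proof of* (iii). Fix $k$ and $\mu_0\in K$. Let $\mathcal P$ be the set of pairs $(p,q)$ with $q$ monic of degree $k$, $q(1)=0$, $\deg p<k$ and $\Theta(p,q;\{\mu_0\})\le1$. The coefficients of $q$ and of $q-(\mu_0-1)p$ are bounded on this closed set, so $\mathcal P$ is compact.

The largest modulus of a zero of $q-(\mu-1)p$ is uniformly continuous on $\mathcal P\times K$. Hence there is a finite set $S\subset K$ containing $\mu_0$ such that
$$\Theta(p,q;S)\ge\Theta(p,q;K)-\tfrac c2\varepsilon_k\qquad\text{on }\mathcal P,$$
with $c$ as in (ii). Let $T$ be diagonal with spectrum $S\cup\{1\}$. By Lemma 2.1, a consistent method that is semiconvergent for $T$ has $(p,q)\in\mathcal P$ and $\vartheta(\mathcal T)=\Theta(p,q;S)$. Now apply (ii). $\square$

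For the rectangle of Section 1 we obtain the following improvement of (1.3).

**Corollary 2.1.** *Let $x_1<x_2<1$ and $y_0>0$. Then $\vartheta_1(\mathcal R)=\vartheta_{\rm WS}>\kappa(\mathcal R)$, and for all $k\ge1$*
$$c\sqrt k\,e^{-\pi\sqrt k}\le\vartheta_k(\mathcal R)-\kappa(\mathcal R)\le C\sqrt k\,e^{-\pi\sqrt k},$$
*where $c,C$ depend only on $\mathcal R$. The upper bound is achieved by semiconvergent methods with real parameters. For all large $k$ it is strictly smaller than $\vartheta_{\rm WS}$.*

*Proof.* For $k=1$ we have $q=\lambda-1$, $p=\omega$ and $\Theta=\max_{\mu\in\mathcal R}|1-\omega+\omega\mu|$. This function of $\omega$ is convex and invariant under conjugation, so it has a real minimizer. The maximum over $\mathcal R$ is attained at a corner. The equality case of (1.3) thus gives $\vartheta_1(\mathcal R)=\vartheta_{\rm WS}$.

The rest is Theorem 2.1 with $m=4$. For $k<k_0$, use the optimum method (1.2) and enlarge $C$. $\square$

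**Corollary 2.2.** *For $K$ as in Theorem 2.1, let $k(\varepsilon)$ be the least $k$ with $\vartheta_k(K)\le\kappa(K)+\varepsilon$. As $\varepsilon\to0$,*
$$\sqrt{k(\varepsilon)}=\frac{\sqrt m}{2\pi}\Big(\log\frac1\varepsilon+\log\log\frac1\varepsilon\Big)+O(1).$$

*Proof.* For $k=k(\varepsilon)$ and small $\varepsilon$, Theorem 2.1 gives $c\varepsilon_k\le\varepsilon\le C\varepsilon_{k-1}$. Taking logarithms yields $2\pi\sqrt{k/m}=\log(1/\varepsilon)+\log\sqrt k+O(1)$, and the formula follows. $\square$

## 3. An Application

Suppose that $A$ has a nonzero diagonal and Property A, meaning that the graph of its off-diagonal entries is bipartite. The spectrum of the Jacobi matrix $T$ is then symmetric about $0$. For singular $A$ it contains $-1$, so the Jacobi method is not semiconvergent. Wang and Song [13, Theorem 3.1] treat this case by enclosing $-1$ and the other eigenvalues different from $1$ in a rectangle. Theorem 2.1 allows both a smaller set and more memory.

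**Theorem 3.1.** *Let $A$ be as above, let (1.1) be solvable, and let $\operatorname{index}(I-T)=1$. Suppose that the eigenvalues of $T$ other than $\pm1$ satisfy $|\operatorname{Re}\mu|\le x_0$ and $|\operatorname{Im}\mu|\le y_0$, where $0<x_0<1$ and $y_0>0$. Let $K$ be the pentagon with vertices $-1$ and $\pm x_0\pm iy_0$. Let $\mathcal R$ be the rectangle with $x_1=-1$ and $x_2=x_0$.*

*Then, for all large $k$, some method (1.5) with real parameters depending only on $x_0$, $y_0$ and $k$ is semiconvergent, with*
$$\vartheta(\mathcal T)\le\kappa(K)+C\sqrt k\,e^{-2\pi\sqrt{k/5}}<\kappa(\mathcal R)<\vartheta_{\rm WS}.$$

*Proof.* The first inequality is Theorem 2.1(i), and the last is in Corollary 2.1. Let $\Psi_K$ and $\Psi_{\mathcal R}$ be the two conformal maps. Since $K\subsetneq\mathcal R$, the self-map $\Psi_K^{-1}\circ\Psi_{\mathcal R}$ of $\mathbb D$ is not onto. It fixes $0$ and sends $\kappa(\mathcal R)$ to $\kappa(K)$. Schwarz's lemma gives $\kappa(K)<\kappa(\mathcal R)$, so the middle inequality holds for large $k$. $\square$

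**Example 3.1.** A four-step method of the classical type [11] illustrates Lemma 2.2 and the size of the gain for small $k$. Let $\mathcal R$ be the square with vertices $(\pm1\pm i)/2$. Then $\vartheta_{\rm WS}=1/\sqrt2\approx0.707$. This value is attained at $\omega=1$, so (1.2) guarantees no acceleration of the basic iteration. The expansion
$$\Psi(w)=a_0\big(w^{-1}-w^3/6+w^7/56-\cdots\big),\qquad a_0\approx0.59017,$$
gives $\kappa(\mathcal R)\approx0.579$.

Take
$$f(w)=\frac{\sqrt2+1}{4w}-\frac{\sqrt2-1}4\,w^3 .$$
For $|\theta|\le\pi/4$, the value $\operatorname{Re}f(e^{i\theta})$ is a concave function of $\cos\theta$. It equals $1/2$ at $\theta=0$ and $\theta=\pi/4$, so it is at least $1/2$ throughout. Since $f(iw)=-if(w)$, the curve $f(\partial\mathbb D)$ avoids $\operatorname{int}\mathcal R$. As $f$ has no zero in $\mathbb D$, it follows that $f(\mathbb D)\cap\mathcal R=\emptyset$.

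By Rouché's theorem, $f-1$ has one zero in $\mathbb D$, namely $w_*\approx0.5909$. Lemma 2.2 gives the semiconvergent method
$$x^{\nu+1}=\omega\,(Tx^\nu+M^{-1}b)+(1-\omega)\,x^{\nu-3},\qquad\omega=\frac{4w_*}{\sqrt2+1}\approx0.979,$$
whose convergence factor is less than $0.591$.

## References

[1] J.-E. Andersson, Optimal quadrature of $H^p$ functions, *Math. Z.*, **172** (1980), 55–62.

[2] M. Eiermann, I. Marek and W. Niethammer, On the solution of singular linear systems of algebraic equations by semiiterative methods, *Numer. Math.*, **53** (1988), 265–283.

[3] M. Eiermann, W. Niethammer and R.S. Varga, A study of semiiterative methods for nonsymmetric systems of linear equations, *Numer. Math.*, **47** (1985), 505–533.

[4] A. Gopal and L.N. Trefethen, Representation of conformal maps by rational functions, *Numer. Math.*, **142** (2019), 359–382.

[5] M.H. Gutknecht, Stationary and almost stationary iterative $(k,l)$-step methods for linear and nonlinear systems of equations, *Numer. Math.*, **56** (1989), 179–213.

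[6] A. Hadjidimos, On the optimization of classical iterative schemes for the solution of complex singular linear systems, *SIAM J. Algebraic Discrete Methods*, **6** (1985), 555–566.

[7] A. Herremans, D. Huybrechs and L.N. Trefethen, Resolution of singularities by rational functions, arXiv:2302.02743, 2023.

[8] T.A. Manteuffel, Optimal parameters for linear second-degree stationary iterative methods, *SIAM J. Numer. Anal.*, **19** (1982), 833–839.

[9] D.J. Newman, Rational approximation to $|x|$, *Michigan Math. J.*, **11** (1964), 11–14.

[10] D.J. Newman, Quadrature formulae for $H^p$ functions, *Math. Z.*, **166** (1979), 111–115.

[11] W. Niethammer and R.S. Varga, The analysis of $k$-step iterative methods for linear systems from summability theory, *Numer. Math.*, **41** (1983), 177–206.

[12] B.N. Parsons, General $k$-part stationary iterative solutions to linear systems, *SIAM J. Numer. Anal.*, **24** (1987), 188–198.

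[13] L. Wang and Y. Song, On the optimization of extrapolation methods for singular linear systems, *J. Comput. Math.*, **26** (2008), 227–239.

[14] S. Xiang, J. Xiang, S. Yang and Y. Zhong, Lightning plus polynomial approximation: optimal root-exponential convergence for singular functions in corner domains, arXiv:2605.30796, 2026.

[15] A. Yeyios, On the optimization of an extrapolation method, *Linear Algebra Appl.*, **57** (1984), 191–203.
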